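# The Efficiency Bound for Sequential Non-monotone Missingness: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit GMM estimation when two variables are collected in sequence and either may be missing. Yang (2022) proposes an augmented inverse-probability-weighted (AIPW) moment for this problem, and the main theorem of that paper states that it attains the semiparametric efficiency bound. The theorem is false as stated, so we cannot prove it at full strength. In a design satisfying all its hypotheses, the claimed bound is $41/8$, while an elementary regular estimator has asymptotic variance $4$. We give a short proof of the correct bound and a necessary and sufficient condition for the original conclusion to hold. The correct efficient influence function has a closed form when the first-stage variable is binary. Yang's identification and double robustness theorems are true, and we prove them in full in a few lines.

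*Keywords:* Non-monotone missingness; semiparametric efficiency; AIPW; GMM.

## 1 Introduction

This paper concerns two variables, $X_1$ and $X_2$, recorded at successive stages. Under monotone missingness, $X_2$ is seen only when $X_1$ is. Under non-monotone missingness, some units report $X_2$ alone. Two groups are then informative about the distribution of $X_2$, and an efficient estimator has to weight them by their precision.

Chaudhuri and Guilkey (2016) study non-monotone patterns in which response depends only on fully observed variables. Yang (2022) introduces a Sequential Missing at Random (SMAR) assumption, which also lets second-stage response depend on $X_1$ when it has been recorded. That paper constructs an AIPW moment, shows that it is valid and doubly robust (Theorems 4.1 and 4.2), and states that it is efficient (Theorem 4.4). However, the moment weights the two groups by their first-stage response probabilities, regardless of how many of their members go on to report $X_2$. These weights need not be optimal.

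Efficiency under missingness at random is characterized in general by Robins, Rotnitzky and Zhao (1994) through the inverse of an information operator; see also Tsiatis (2006, Chapter 10). The operator used below is theirs, and our corrected bound is an instance of their theory, although we assume none of their results. Berrett (2024) expresses bounds for non-monotone data as quadratic minimization problems. Xu, Testa, Lei and Roeder (2025) approximate the inverse operator and, when data are missing completely at random, give a residual condition for their approximation to be efficient. Our Theorem 3 is a result of the same kind for Yang's moment, which they cite as efficient. We know of no earlier correction.

We make three contributions. First, we disprove Yang's Theorem 4.4 with two binary variables and an estimator built from sample means.

Second, we prove a corrected theorem by a short argument. The original proof describes a tangent set and pairs each term of the moment with each block of the score. We replace those calculations with one iterated-expectation identity and one explicit submodel, which also covers over-identification. The only efficiency theorem we quote is the parametric convolution theorem.

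Third, we determine what survives. Double robustness holds as stated, the claimed bound is correct exactly when an explicit residual vanishes, and a closed form is available for binary $X_1$, as in Yang's application.

Sections 2 and 3 give the model and the missingness assumption. Section 4 states the positive results, Section 5 presents the counterexample, and Section 6 concludes. The closed form and the proofs are in the Appendix.

## 2 Model and Missing Pattern

Let $Z=(X_1,X_2,W)$, where $W$ is always observed. The parameter $\beta^0$ is the unique root in $\mathcal B\subset\mathbb R^{d_\beta}$ of

$$
\mathrm E[g(Z;\beta)]=0,\qquad g(Z;\beta)=g_1(X_1,W;\beta)+g_2(X_2,W;\beta)\in\mathbb R^{d_g}, \tag{2.1}
$$

with $d_g\ge d_\beta$. Let $R_j$ indicate that $X_j$ is observed, and put $R=(R_1,R_2)$. One observation is $O=(R_1,R_2,R_1X_1,R_2X_2,W)$. We abbreviate

$$
\mathrm E_0=\mathrm E[\,\cdot\mid W],\qquad \mathrm E_1=\mathrm E[\,\cdot\mid X_1,W],\qquad \mathrm E_2=\mathrm E[\,\cdot\mid X_2,W].
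$$

Operators act on vectors coordinate by coordinate, and matrix inequalities are in the positive semidefinite order.

### 2.1 Running Example: A Difference in Means

Let $W$ be constant, let $X_1,X_2\in\{-1,1\}$, and take $g_1=-X_1-\beta$, $g_2=X_2$ and $\mathcal B=[-3,3]$. The parameter is the mean change $\mathrm E[X_2-X_1]$ between two survey waves. We return to this example in Section 5.

## 3 The Sequential Missing at Random Assumption

Write $p_{r_1r_2}=\Pr[R=(r_1,r_2)\mid Z]$ and $p_1=p_{11}+p_{10}$. The next two assumptions are those of Yang (2022).

**Assumption SMAR.**

$$
R_1\perp(X_1,X_2)\mid W,\qquad R_2\perp(X_1,X_2)\mid W,R_1=0,\qquad R_2\perp X_2\mid X_1,W,R_1=1.
$$

**Assumption Overlap.** For some $c>0$, $\min(p_1,p_{01},p_{11})\ge c$ almost surely.

By the chain rule, $p_1,p_{01},p_{00}$ are functions of $W$, and $p_{11},p_{10}$ are functions of $(X_1,W)$. This determines how functions of the full data project onto the observed data.

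**Proposition 1.** Under SMAR and Overlap, every square-integrable $u=u(Z)$ satisfies

$$
\mathrm E[u\mid O]=\mathrm E_0u+R_1(\mathrm E_1u-\mathrm E_0u)+R_1R_2(u-\mathrm E_1u)+(1-R_1)R_2(\mathrm E_2u-\mathrm E_0u). \tag{3.1}
$$

Moreover, the information operator

$$
\mathcal Ku:=\mathrm E\big[\mathrm E[u\mid O]\mid Z\big]=p_{11}u+p_{10}\mathrm E_1u+p_{01}\mathrm E_2u+p_{00}\mathrm E_0u \tag{3.2}
$$

is self-adjoint on $L^2(Z)$ and has the bounded inverse $\sum_{j\ge0}(I-\mathcal K)^j$.

## 4 The AIPW Moment and Statistical Properties

### 4.1 AIPW Moment Condition

Suppress $\beta$, and define the imputations $\mu=\mathrm E_0g$, $\mu_1=\mathrm E_0g_1$, $\mu_{20}=\mathrm E_0g_2$ and $\mu_{21}=\mathrm E_1g_2$. Define the weights

$$
w_1=\frac{R_1}{p_1},\qquad w_{11}=\frac{R_1R_2}{p_{11}},\qquad w_{01}=\frac{(1-R_1)R_2}{p_{01}}.
$$

Yang's moment is $g_{aipw}=w_{11}g+\phi$, where

$$
\begin{aligned}
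\phi={}&(1-w_{11})\mu+(w_1-w_{11})\{g_1-\mu_1+p_1(\mu_{21}-\mu_{20})\}\\
&+(1-p_1)(w_{01}-w_{11})(g_2-\mu_{20}).
\end{aligned} \tag{4.1}
$$

Put $A_1=g_1-\mu_1$, $A_2=\mu_{21}-\mu_{20}$ and $A_3=g_2-\mu_{21}$, so that

$$
g=\mu+A_1+A_2+A_3,\qquad \mathrm E_0A_1=\mathrm E_0A_2=\mathrm E_1A_3=0. \tag{4.2}
$$

Substitution gives

$$
g_{aipw}=\mu+R_1\Big(\frac{A_1}{p_1}+A_2\Big)+R_1R_2\frac{p_1}{p_{11}}A_3+(1-R_1)R_2\frac{1-p_1}{p_{01}}(A_2+A_3). \tag{4.3}
$$

This identity is algebraic, so it also holds with misspecified propensities. Yang uses the same decomposition to compute the variance of the moment.

### 4.2 Double Robustness

The following statement contains Theorems 4.1 and 4.2 of Yang (2022).

**Theorem 1.** Assume SMAR and Overlap. Form $\bar g_{aipw}$ from working imputations and from working probabilities $\bar p_1(W)$, $\bar p_{01}(W)$, $\bar p_{11}(X_1,W)$ that are bounded away from zero. Suppose that either

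- (a) the propensities are correct and the working imputations are integrable functions of $Z$; or
- (b) the imputations are correct.

Then $\mathrm E[\bar g_{aipw}]=\mathrm E[g]$ for every $\beta$. In particular, $\mathrm E[\bar g_{aipw}]=0$ if and only if $\beta=\beta^0$. In case (a), we also have $\mathrm E[\bar g_{aipw}\mid Z]=g$.

### 4.3 Semiparametric Efficiency Bound

We use Yang's regularity conditions.

**Assumption M.**

1. The sample is i.i.d.
2. The function $g$ is continuously differentiable in $\beta$ on the interior of $\mathcal B$. The functions $g_1$, $g_2$ and $\partial g/\partial\beta'$ have envelopes with finite fourth moments.
3. $G=\partial\mathrm E[g(Z;\beta^0)]/\partial\beta'$ has full column rank.
4. $\operatorname{Var}(g)$ and $\operatorname{Var}(\phi)$ are bounded and positive definite on $\mathcal B$.

We also adopt the usual GMM conventions that $\beta^0$ is interior, $\mathcal B$ is compact, and $g$ is continuous on $\mathcal B$. The last two serve only to keep the root of (2.1) unique under small perturbations. From here on, functions are evaluated at $\beta^0$ unless $\beta$ is displayed.

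The efficiency bound has its standard meaning (Newey, 1990). The model consists of the laws satisfying SMAR for which (2.1) has a unique root. A *smooth submodel* is a parametric family in the model, passing through the true law, that is differentiable in quadratic mean and along which (2.1) can be differentiated:

$$
G\dot\beta+\mathrm E[gs']=0. \tag{4.4}
$$

Here $s(Z)$ is the score of the law of $Z$, and $\dot\beta$ is the derivative of the root. The observed-data score is $S=\mathrm E[s\mid O]+q$, where $q$ is the score of the law of $R$ given $Z$. Thus $\mathrm E[q\mid Z]=0$, and by SMAR $q$ is a function of $O$.

The *efficiency bound* is the supremum of the Cramér–Rao bounds $\dot\beta\,\mathrm E[SS']^{-1}\dot\beta'$ over smooth submodels with nonsingular information. An estimator is *regular* if it is regular in every smooth submodel.

Set

$$
V=\operatorname{Var}(g_{aipw}),\qquad \Omega=(G'V^{-1}G)^{-1},\qquad \psi=-\Omega G'V^{-1}g_{aipw}.
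$$

Under SMAR, Overlap and M, Yang's Theorem 4.4 makes two assertions:

- **(Y1)** $\Omega$ is the lower bound on the asymptotic variance of regular estimators.
- **(Y2)** An estimator with asymptotic variance $\Omega$ is asymptotically linear with influence function $\psi$.

Section 5 shows that both can fail. For the correct statement, define

$$
a=\mathcal K^{-1}g,\qquad g_*=\mathrm E[a\mid O],\qquad V_*=\operatorname{Var}(g_*),
$$

$$
\Omega_*=(G'V_*^{-1}G)^{-1},\qquad \psi_*=-\Omega_*G'V_*^{-1}g_*.
$$

**Theorem 2.** Under SMAR, Overlap and M, $V_*=\mathrm E[ga']$ is positive definite and the efficiency bound is $\Omega_*$. Every regular estimator has asymptotic variance at least $\Omega_*$. A regular estimator $\hat\beta$ has limit law $N(0,\Omega_*)$ if and only if

$$
\sqrt n(\hat\beta-\beta^0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_*(O_i)+o_p(1).
$$

To compare the two moments, let $b$ be the value that $g_{aipw}$ takes on complete cases, and define a residual $\delta$:

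$$
b=\mu+\frac{A_1}{p_1}+A_2+\frac{p_1}{p_{11}}A_3,\qquad
\delta=\frac{1-p_1}{p_{01}}(g_2-\mu_{20})-(\mathrm E_2b-\mu).
$$

By (4.2), the first three terms of (3.1) with $u=b$ are the first three terms of (4.3). Therefore

$$
g_{aipw}=\mathrm E[b\mid O]+(1-R_1)R_2\,\delta. \tag{4.5}
$$

**Theorem 3.** Under SMAR, Overlap and M, $\Omega-\Omega_*=\operatorname{Var}(\psi-\psi_*)$. Moreover, $\Omega=\Omega_*$ if and only if

$$
G'V^{-1}\delta=0\quad\text{almost surely}. \tag{4.6}
$$

Under (4.6) we have $\psi=\psi_*$, and Theorem 2 gives (Y1), together with (Y2) for regular estimators with limit $N(0,\Omega)$. When (4.6) fails, $\Omega$ is not the bound.

For example, $\delta=0$ when $X_1\perp X_2\mid W$ and the second-stage response rates of the two groups agree, that is, $p_{11}/p_1=p_{01}/(1-p_1)$. Additive separability alone does not imply (4.6).

Equation (4.5) also locates the error in the original proof. Its Step 1 admits tangent elements containing

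$$
R_1R_2f_{11}+R_1(1-R_2)f_{10}+(1-R_1)R_2f_{01},
$$

with the three functions chosen separately. In an actual score they come from a single law of $Z$, which forces $f_{10}=\mathrm E_1f_{11}$ and $f_{01}=\mathrm E_2f_{11}$. The moment $g_{aipw}$ meets the first constraint and misses the second by $\delta$. The pathwise derivative calculation there shows that $\psi$ is an influence function, but does not show that it is the efficient one.

## 5 A Counterexample

In the running example, let $X_1$ and $X_2$ be independent and uniform on $\{-1,1\}$ under the true law. The researcher does not know this. Let $p_1=1/2$ and $p_{01}=2/5$, and consider two designs:

- **Design I:** $p_{11}\equiv1/10$, so the data are missing completely at random.
- **Design II:** $p_{11}(-1)=1/5$ and $p_{11}(1)=1/15$, so second-stage response depends on $X_1$.

In both designs, all four patterns have positive probability and $\mathrm E[1/p_{11}]=10$.

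Let $\hat\pi(x)$ be the frequency of $X_1=x$ among units with $R_1=1$. Let $\hat m(x)$ be the mean of $X_2$ among complete cases with $X_1=x$, and let $\hat m_{01}$ be its mean among units with $R=(0,1)$. Empty averages are set to zero. For a fixed real $\lambda$, define

$$
\hat\beta_\lambda=(1-\lambda)\sum_{x=\pm1}\hat\pi(x)\hat m(x)+\lambda\hat m_{01}-\sum_{x=\pm1}x\,\hat\pi(x).
$$

**Proposition 2.** Both designs satisfy SMAR, Overlap and M. In each, $\hat\beta_\lambda$ is regular and asymptotically linear with influence function

$$
f_\lambda=-w_1X_1+\{(1-\lambda)w_{11}+\lambda w_{01}\}X_2,
\qquad
\operatorname{Var}(f_\lambda)=4+\frac{25}{2}\Big(\lambda-\frac45\Big)^2.
$$

Furthermore, $\psi=f_{1/2}$, $\Omega=41/8$ and $\Omega_*=4$.

**Table 1: Exact Asymptotic Variances in Designs I and II**

| $\lambda$ | Variance | Implication |
|---|---|---|
| $1/2$ | $41/8$ | Yang's influence function and claimed bound |
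| $4/5$ | $4$ | Smaller variance, contradicting (Y1) |
| $11/10$ | $41/8$ | Same variance but a different influence function, contradicting (Y2) |

These contradictions do not depend on Theorems 2 and 3. Design I also shows that the AIPW moment need not be efficient under the stronger assumption $R\perp(X_1,X_2)\mid W$, since $\hat\beta_{4/5}$ remains regular in that smaller model.

The loss can be arbitrarily large. With $p_{11}\equiv\varepsilon$, the same calculation gives $\Omega=21/8+1/(4\varepsilon)$, whereas $\hat\beta_1$ has asymptotic variance $9/2$ for every $\varepsilon\in(0,1/2)$.

## 6 Conclusion

Under SMAR, Yang's AIPW moment identifies the parameter and is doubly robust, but it is efficient only under (4.6). In general the efficient moment is $\mathrm E[\mathcal K^{-1}g\mid O]$.

Our results concern the moment and the bound. We neither use nor reprove Yang's Theorem 4.3 on asymptotic normality of the plug-in estimator, and we do not study first-step estimation of $g_*$.

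## Appendix A: A Binary First-Stage Variable

Suppose $X_1$ takes two real values, while $X_2$ and $W$ are unrestricted. Put $\xi=X_1-\mathrm E_0X_1$ and $z=p_{10}\xi$, and define

$$
Tf=\frac1{p_{11}}\left(f-\frac{p_{01}\,\mathrm E_2[f/p_{11}]}{1+p_{01}\,\mathrm E_2[1/p_{11}]}\right).
$$

**Proposition 3.** Under SMAR, Overlap and M,

$$
a=\mu+T(g-\mu)-\frac{\mathrm E_0[z\,T(g-\mu)]}{\mathrm E_0[z\xi+z\,Tz]}\;Tz,
$$

where the last term is zero wherever its denominator vanishes.

Inserting this expression into (3.1) gives $g_*$, and hence $\psi_*$ and $\Omega_*$, in closed form.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Each $p_r$ depends only on the variables observed under pattern $r$. By Bayes' rule, the event $R=r$ does not change the conditional law of $Z$ given those variables. Thus $\mathrm E[u\mid O]$ equals $u$, $\mathrm E_1u$, $\mathrm E_2u$ and $\mathrm E_0u$ on the patterns $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$, respectively. This gives (3.1) and (3.2).

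For scalar $u,v\in L^2(Z)$, we have $\mathrm E[v\,\mathcal Ku]=\mathrm E\big[\mathrm E[v\mid O]\,\mathrm E[u\mid O]\big]$. Hence $\mathcal K$ is self-adjoint, and

$$
c\,\mathrm E[u^2]\le \mathrm E[R_1R_2u^2]\le \mathrm E[u\,\mathcal Ku]\le \mathrm E[u^2].
$$

It follows that $\|I-\mathcal K\|\le1-c$, so the series converges to $\mathcal K^{-1}$. $\square$

### B.2 Proof of Theorem 1

(a) Each of $w_1,w_{11},w_{01}$ has conditional mean one given $Z$. Every term of (4.1) therefore has conditional mean zero, and $\mathrm E[\bar g_{aipw}\mid Z]=g$.

(b) Write (4.3) with the working propensities and condition on $Z$. The resulting coefficients of $A_1$ and $A_2$ are bounded functions of $W$, and that of $A_3$ is a bounded function of $(X_1,W)$. By (4.2), these terms have mean zero, leaving $\mathrm E[\mu]=\mathrm E[g]$. $\square$

### B.3 Proof of Theorem 2

We quote the parametric convolution theorem (van der Vaart, 1998, Theorem 8.8 and Lemma 8.14):

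> Suppose a family of laws of $O$, indexed by $\beta$ in an open set, is differentiable in quadratic mean at $\beta^0$ with score $S$ and nonsingular information $J$. The limit law of any regular estimator is the convolution of $N(0,J^{-1})$ with a probability law. It equals $N(0,J^{-1})$ if and only if the estimator is asymptotically linear with influence function $J^{-1}S$.

**Step 1: An identity.** Let $f(O)$ and $u(Z)$ be square-integrable, with $\mathrm E[f\mid Z]=g$. Computing $\mathrm E[fu']$ by conditioning on $O$, and again by conditioning on $Z$, gives

$$
\mathrm E\big[f\,\mathrm E[u\mid O]'\big]=\mathrm E[gu']. \tag{B.1}
$$

Since $\mathrm E[g_*\mid Z]=\mathcal Ka=g$, we may take $f=g_*$. We obtain $\mathrm E[a]=\mathrm E[g_*]=0$ and $V_*=\mathrm E[ga']$. The law of total variance gives $V_*\ge\operatorname{Var}(g)>0$.

**Step 2: No submodel has a larger bound.** In any smooth submodel, $\mathrm E[g_*q']=\mathrm E[aq']=0$. By (B.1) and (4.4),

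$$
\mathrm E[g_*S']=\mathrm E[gs']=-G\dot\beta,
$$

so $\mathrm E[\psi_*S']=\dot\beta$. With $J=\mathrm E[SS']$, this yields

$$
\Omega_*-\dot\beta J^{-1}\dot\beta'=\operatorname{Var}(\psi_*-\dot\beta J^{-1}S)\ge0.
$$

**Step 3: One submodel has bound $\Omega_*$.** We use the bounded tilt $k(x)=1+\tanh x$ of van der Vaart (1998, Example 25.16). For $t\in\mathbb R^{d_g}$, reweight the true law by

$$
\ell_t=k(t'a)/\mathrm E[k(t'a)].
$$

As $\ell_t$ is a positive function of $Z$, the propensities are unchanged, so SMAR and Overlap still hold. The moment condition becomes

$$
\Phi(t,\beta):=\mathrm E[k(t'a)g(Z;\beta)]=0.
$$

Both $k$ and its derivative are bounded. By M(2) and dominated convergence, $\Phi$ is continuously differentiable near $(0,\beta^0)$. At that point,

$$
\Phi=0,\qquad \partial_t\Phi=\mathrm E[ga']=V_*,\qquad \partial_\beta\Phi=G.
$$

The implicit function theorem gives a map $t(\beta)$ with $\Phi(t(\beta),\beta)=0$, $t(\beta^0)=0$ and derivative $-V_*^{-1}G$ at $\beta^0$.

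The root is unique for small $t$. Indeed, $\Phi(t,\cdot)\to\Phi(0,\cdot)$ uniformly on the compact set $\mathcal B$, so all roots lie in a small ball around $\beta^0$. On that ball, $\partial_\beta\Phi$ is uniformly close to the injective matrix $G$, so $\Phi(t,\cdot)$ is injective. The weights $\ell_{t(\beta)}$ therefore define a submodel indexed by $\beta$ itself.

It remains to find its score. Because $|k(x)-1-x|\le|x|\min(1,|x|)$ and $\mathrm E[a]=0$, dominated convergence gives $\ell_t=1+t'a+o(\|t\|)$ in $L^2$. The likelihood ratio of $O$ is then

$$
\mathrm E[\ell_t\mid O]=1+t'g_*+o(\|t\|)\quad\text{in }L^2.
$$

For either ratio $L$, write $\sqrt L-1=(L-1)/(\sqrt L+1)$. The factor $1/(\sqrt L+1)$ is bounded and tends to $1/2$ in probability, so both families are differentiable in quadratic mean. Their scores in $\beta$ are

$$
s=-G'V_*^{-1}a,\qquad S=-G'V_*^{-1}g_*.
$$

Thus (4.4) holds with $\dot\beta=I$, the information is $J=\Omega_*^{-1}$, and $J^{-1}S=\psi_*$. Together with Step 2, this identifies the bound as $\Omega_*$. The convolution theorem, applied to this submodel, gives the statements about regular estimators. $\square$

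### B.4 Proof of Theorem 3

By Theorem 1(a), (B.1) applies to $f=g_{aipw}$. Taking $u=a$ gives $\mathrm E[g_{aipw}g_*']=V_*$. Therefore $\mathrm E[\psi\psi_*']=\Omega_*$, and $\operatorname{Var}(\psi-\psi_*)=\Omega-\Omega_*$.

Put $C=\Omega G'V^{-1}$ and $C_*=\Omega_*G'V_*^{-1}$. If $\Omega=\Omega_*$, then $\psi=\psi_*$, which by (4.5) reads

$$
\mathrm E[Cb-C_*a\mid O]+(1-R_1)R_2\,C\delta=0.
$$

Restricting to complete cases and using $p_{11}\ge c$ gives $Cb=C_*a$ almost surely. Then $p_{01}\ge c$ gives $C\delta=0$, which is (4.6).

Conversely, suppose $C\delta=0$, so that $Cg_{aipw}=\mathrm E[Cb\mid O]$. Apply (B.1) with $u=Cb$, once to $f=g_{aipw}$ and once to $f=g_*$. The right-hand sides agree, so $VC'=V_*C'$. Hence $V_*^{-1}G=V^{-1}G$ and $\Omega_*=\Omega$. $\square$

### B.5 Proof of Proposition 2

SMAR and Overlap hold by construction. All variables are bounded, $\beta^0=0$, $G=-1$ and $\operatorname{Var}(g)=2$. On the pattern $(0,1)$, $\phi=-\beta+\tfrac54X_2$ is not constant, so $\operatorname{Var}(\phi)>0$ for every $\beta$. Thus M holds.

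Near the true law, $\hat\beta_\lambda$ is a smooth function of the empirical frequencies of the nine values of $O$. At the cell probabilities of any nearby SMAR law, whether or not $X_1$ and $X_2$ are independent, this function equals

$$
(1-\lambda)\mathrm E\big[\mathrm E[X_2\mid X_1]\big]+\lambda\mathrm E[X_2]-\mathrm E[X_1]=\mathrm E[X_2-X_1].
$$

The centered and scaled frequencies have the same normal limit along every sequence of local alternatives. The delta method therefore shows that $\hat\beta_\lambda$ is regular.

At the true law, $\hat\pi(x)\to_p1/2$ and $\mathrm E[X_1]=\mathrm E[X_2\mid X_1]=0$. Up to $o_p(n^{-1/2})$, the statistics $\sum_x\hat\pi(x)\hat m(x)$, $\hat m_{01}$ and $\sum_xx\hat\pi(x)$ are consequently the sample means of $w_{11}X_2$, $w_{01}X_2$ and $w_1X_1$. This gives the influence function $f_\lambda$.

These three variables are uncorrelated, with variances $10$, $5/2$ and $2$. Hence

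$$
\operatorname{Var}(f_\lambda)=10(1-\lambda)^2+\tfrac52\lambda^2+2=4+\tfrac{25}{2}\big(\lambda-\tfrac45\big)^2.
$$

Here $\mu=0$, $A_1=-X_1$, $A_2=0$ and $A_3=X_2$. Equation (4.3) and $G=-1$ give $\psi=g_{aipw}=f_{1/2}$, so $\Omega=41/8$. Finally, substitution in (3.2) shows that $a=-2X_1+X_2/(5p_{11})$ solves $\mathcal Ka=X_2-X_1$. Therefore $\Omega_*=\mathrm E[ga]=4$. $\square$

### B.6 Proof of Proposition 3

The equation $p_{11}v+p_{01}\mathrm E_2v=f$ has the unique solution $v=Tf$. To see this, divide by $p_{11}$, apply $\mathrm E_2$, solve for $\mathrm E_2v$, and substitute back. Note also that $T$ commutes with multiplication by functions of $W$.

The operator $\mathcal K$ is self-adjoint and fixes functions of $W$, so $\mathrm E_0a=\mathrm E_0\mathcal Ka=\mu$. Put $u=a-\mu$. Since $X_1$ is binary and $\mathrm E_0u=0$, we have $\mathrm E_1u=\gamma\xi$ for some vector $\gamma=\gamma(W)$. The equation $\mathcal Ku=g-\mu$ now gives

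$$
u=T(g-\mu)-\gamma\,Tz.
$$

Multiply by $z$ and apply $\mathrm E_0$. As $z$ is a function of $(X_1,W)$, we have $\mathrm E_0[zu]=\gamma\,\mathrm E_0[z\xi]$. Therefore

$$
\gamma\,\mathrm E_0[z\xi+z\,Tz]=\mathrm E_0[z\,T(g-\mu)].
$$

The coefficient of $\gamma$ equals $\mathrm E_0[p_{10}\xi^2+p_{11}(Tz)^2+p_{01}(\mathrm E_2Tz)^2]$. Where it is positive, we solve for $\gamma$. Where it is zero, $Tz=0$ almost surely and the term $\gamma\,Tz$ vanishes. $\square$
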